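# Slow random back-off makes on-demand allocation nearly optimal at a two-party quantum network hub of any size

Claude

*Autonomous unpublished manuscript*

## Abstract

An Entanglement Generation Switch (EGS) that allocates resources on demand keeps no queue and computes no schedule. It accepts a request if the necessary hardware is free and blocks it otherwise. This can lose half of a load that a scheduler could carry. We prove that the users can recover almost all of this loss by themselves. It is enough that each blocked request gives up with a small probability and otherwise returns after a long exponential back-off.

We consider two-party Poisson requests under strict resource reservation. Session lengths come from a fixed family that satisfies a density condition, such as any finite set of phase-type laws. For every $\delta>0$, one choice of the two back-off parameters brings the accepted load within $\delta$ times the offered load of the optimum over all scheduling policies. The same choice works for every number of nodes, resources and communication qubits, and for all arrival rates, including overload. Mean waiting times, and the time needed to reach this performance from an empty system, are also bounded independently of these quantities. The guarantee concerns the total load rather than each flow, and our bounds are at least exponential in $1/\delta$.

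The proof rests on an exact description of the retrial system as a loss network whose offered loads adjust themselves. We also show that the uniform guarantee fails for three-party requests.

## 1 Introduction

Applications of a quantum network consume entanglement, and the hardware that produces it has to be shared. An EGS is a hub that lends a pool of resources, such as Bell state analyzers, to pairs of nodes [2]. A pair holds one resource and one communication qubit at each end while it attempts to generate entanglement. Deciding which pairs to serve is therefore a matching problem with a capacity at every node and a limit on the total number of pairs.

Gauthier, Vasantam and Vardoyan [1] proposed on-demand allocation, in which the hub accepts every request that fits and blocks the others. They computed the blocking probabilities and proved them insensitive to the distribution of session lengths. They left load-balancing control, back-off mechanisms and multipartite requests for future work.

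Their algorithm is cheap to run, but it can waste much of the hub. By Erlang's formula, a single flow that offers unit load to a single resource loses half of its requests. We ask whether the hub must become a scheduler in order to recover this loss.

The simplest alternative is to let blocked requests try again. There are reasons to doubt that this suffices. The hub remains greedy, so it will accept a request that obstructs two others. In a hub with $K$ nodes, a typical flow may have load of order $1/K$, so it sees too few requests to measure its own congestion. Retrials also destroy the product form on which the analysis of [1] rests. The usual remedy assumes that the network reaches equilibrium between retrials, and the time this takes grows with the network.

We show that retrials nevertheless suffice, with parameters that do not depend on the hub. We assume Poisson arrivals and strict resource reservation throughout, and make the following contributions:

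- We prove that the hub with retrials is exactly a loss network in which each offered load is multiplied by the solution of a linear differential equation driven by the hub's own history (Theorem 1).
- For two-party requests and a regular family of session length laws (Definition 3), we prove that back-off attains the optimal accepted load up to a fraction $\delta$ of the offered load (Theorem 4). The parameters, the bound on the mean wait and the warm-up time depend only on $\delta$ and the family. No user needs to know an arrival rate, a queue length or the size of the network.
- Under the same assumptions, we deduce that an arbitrarily small fraction of requests is lost at every load in the capacity region (Corollary 1). Randomizing the persistence of requests nearly maximizes any sum of nondecreasing concave Lipschitz utilities (Corollary 2).
- We show that for three-party requests, no common choice of parameters and warm-up time works for all hubs (Theorem 5).

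Section 2 reviews related work. Section 3 describes the system, and Section 4 states the model. Section 5 contains the analysis, Section 6 treats multipartite requests, and Section 7 concludes. Three proofs are deferred to the appendices.

## 2 Background

The analysis in [1] follows Bonald's treatment of sessions in the Erlang model [3]. It allows jump-over retrials, in which a blocked call is skipped. This preserves the product form, but the skipped work is not recovered. The earlier EGS protocol of [2] optimizes utility by explicitly controlling the users' demand rates.

Slow retrials have been studied since Cohen [4]. For a fixed group of servers, as the retrial rate tends to zero, the system behaves like an Erlang system with an inflated arrival rate [5]. For networks, this principle is commonly combined with a link independence approximation. Cuesta et al. [6] discuss that literature and give a mean-field analysis of immediate retrials at other servers. Our setting requires estimates at a fixed retrial rate that hold uniformly over heterogeneous networks.

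The closest results concern random access scheduling. Jiang and Walrand [7] and Shah and Shin [8] attain the whole capacity region by adapting access rates to measured traffic or to queue lengths. Closest in mechanism is the flow-aware algorithm of Bonald and Feuillet [9], in which every waiting job runs its own timer. They prove maximal stability under a separation of time scales. These algorithms lose no jobs, whereas ours loses a small fraction. Their guarantees do not bound the delay independently of the network, and for general constraints there are complexity barriers to doing so [10].

Size-independent bounds on queues or delay have been obtained for modified algorithms on networks of polynomial growth [11] and, by mean-field techniques, on tori [12]. For matching constraints, suitably tuned access rates are asymptotically optimal when all flows are small [13], and explicit short augmentations attain almost all of the capacity region [14]. Recent mixing results for matchings and $b$-matchings [15, 16] concern fixed activities, with bounds that depend on the node capacities. We know of no earlier result showing that untuned retrials are nearly optimal uniformly over networks.

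We borrow several ideas. Virtual-time CSMA [17] exploits the fact that arrivals which have not yet been examined remain Poisson, and Theorem 1 is in that spirit. Theorem 2 uses the entropy production method of Guo, Papanicolaou and Varadhan [18]. Theorem 3 combines short augmentations with a congestion count in the style of Jerrum and Sinclair [19]. Its rounding step treats odd sets as in the stochastic matching literature [20]. Lyapunov functions of the form $x\log x$ are used for random access in [9].

## 3 System Description

The EGS has $C\ge1$ resources and serves $K$ nodes. Node $k$ has $c_k\ge1$ communication qubits. Each *flow* $f$ in a finite set $\mathcal F$ involves two distinct nodes, and we write $k\in f$ if $k$ is one of them. Several flows may involve the same pair.

**Definition 1 (On-demand allocation).** A submitted request is *accepted* if the hub has a free resource and both nodes have a free communication qubit. It then starts a *session*, which holds that resource and those qubits until it ends. Otherwise the request is *blocked*.

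This is the strict reservation mode of [1]. The session length includes all entanglement generation attempts and calibration periods, and a session may end early on success. We count a lack of qubits as blocking, whereas in [1] such a request is never generated.

**Definition 2 (Back-off).** Fix a *rate* $\theta>0$ and, for each flow, a *persistence* $R_f>1$. Each time a request of flow $f$ is blocked, it gives up with probability $1/R_f$. Otherwise it is submitted again after an independent exponential time of rate $\theta$.

Even a request that is always blocked makes only $R_f$ submissions on average. The time until any request is accepted or gives up satisfies

$$\mathrm P(\text{wait}>t)\le e^{-\theta t/R_f}.\tag{1}$$

## 4 Model and Assumptions

Write $|z|$ for the sum of the entries of a nonnegative vector $z$, and $e_f$ for a unit vector. The numbers of sessions in progress form a vector $q(t)$ in

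$$\mathcal S=\Big\{q\in\mathbb Z_+^{\mathcal F}:\ |q|\le C,\ \ \sum_{f\ni k}q_f\le c_k\text{ for all }k\Big\}.$$

New requests of flow $f$ arrive as a Poisson process of rate $\nu_f>0$. Their session lengths have law $G_f$ and mean $m_f$, and the *offered load* is $\rho_f=\nu_fm_f$. Arrivals, lengths and back-off variables are all independent. At time $0$ there are no sessions and no waiting requests.

Let $N_f(t)$ count the requests of flow $f$ accepted by time $t$. The *accepted load* is

$$\alpha_f(t)=m_f\,\mathrm E N_f(t)/t\le\rho_f .$$

The *capacity region* $\mathcal P$ is the convex hull of $\mathcal S$. For *values* $v\in[0,1]^{\mathcal F}$, put

$$\mathrm{OPT}(v)=\max\{v\cdot s:\ s\in\mathcal P,\ s\le\rho\}.$$

Taking $v_f=1$ measures total load. Taking $v_f$ proportional to the mean number of entangled pairs per session, divided by $m_f$, measures the entanglement rate.

No scheduler can exceed this benchmark. Under any policy, even one that queues, preempts and knows the future, the mean occupancy $t^{-1}\mathrm E\int_0^tq(u)\,du$ lies in $\mathcal P$ and is at most $\rho$. For our algorithm, mean occupancy and $\alpha(t)$ differ by the expected unfinished work divided by $t$, which tends to zero.

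For a law $G$ on $(0,\infty)$, let $\bar G(u)=G((u,\infty))$, and let $g$ be the density of its absolutely continuous part.

**Definition 3 (Regular family).** A family $\mathcal G$ of laws with finite means, all at least $1$, is *regular* if

$$\omega(h):=\sup_{G\in\mathcal G}\int_0^\infty\big(\bar G(u)-g(u)/h\big)_+\,du\longrightarrow0\qquad\text{as }h\downarrow0 .$$

The lower bound on the means fixes the unit of time. In suitable units, any finite family of laws with finite means and positive densities on $(0,\infty)$ is regular, by dominated convergence. This includes phase-type laws, and hence the sessions built from Coxian periods in [1]. An exponential length of rate $h$, cut off at a fixed deadline, has $\omega(h)=0$. A constant length is not regular. It becomes regular if sessions are cut short by an independent exponential timer, however slow.

The constants implied by $O(\cdot)$ below are absolute.

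## 5 Analysis

We first eliminate the waiting requests from the description of the system. We then show that the hub nearly satisfies the balance equations of a loss network, and that near balance forces near optimality. Every error is measured per unit of offered load, so the hub as a whole never has to reach equilibrium.

### 5.1 An Exact Loss Network Representation

Let $\mathcal H_t$ be generated by the flows, start times and lengths of the sessions accepted in $[0,t]$. It does not record blocked submissions. Let

$$A_f(t)=\mathbf 1\{q(t-)+e_f\in\mathcal S\}.$$

**Theorem 1.** *For arbitrary session length laws, let $r_f$ be the absolutely continuous solution of*

$$r_f'=\theta\big[(1-1/R_f)(1-A_f)\,r_f-(r_f-1)\big],\qquad r_f(0)=1.\tag{2}$$

*With respect to $(\mathcal H_t)$, the accepted sessions of flow $f$, marked by their lengths, have intensity*

$$\nu_f\,r_f(t)A_f(t)\,dt\;G_f(d\ell).$$

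*Moreover, $1\le r_f\le R_f$ and $|(\log r_f)'|\le\theta$.*

*Proof.* Mark each request with its flow, its length $\ell$, and the times $t_0<\dots<t_J$ at which it would be submitted if it were always blocked. The marked requests form a Poisson process $\Xi$. If $\mathsf m$ is its mean measure, the Mecke equation [21, Theorem 4.1] states that for measurable $F\ge0$,

$$\mathrm E\sum_{\xi\in\Xi}F(\xi,\Xi)=\int \mathrm E\,F(\xi,\Xi\cup\{\xi\})\,\mathsf m(d\xi).$$

Let $\psi(t,\ell)\ge0$ be predictable, so that it depends only on sessions accepted before $t$. Take $F=\psi(t_j,\ell)$ if $\xi$ belongs to flow $f$ and is accepted at $t_j$, and $F=0$ otherwise.

A request affects nothing until it is accepted. The hubs driven by $\Xi$ and by $\Xi\cup\{\xi\}$ therefore agree until that moment. Thus $\xi$ is accepted at $t_j$ exactly when, *in the hub driven by $\Xi$ alone*,

$$A_f(t_0)=\dots=A_f(t_{j-1})=0,\qquad A_f(t_j)=1 .$$

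In that case $\psi(t_j,\ell)$ may also be evaluated in the hub driven by $\Xi$. Integrating over $\xi$ with $\Xi$ fixed gives

$$\mathrm E\sum_{\xi\in\Xi}F=\mathrm E\iint\psi(t,\ell)\,\nu_fA_f(t)\sum_{j\ge0}r^{(j)}(t)\,dt\,G_f(d\ell),$$

where $r^{(0)}=1$ and

$$r^{(j+1)}(t)=(1-1/R_f)\int_0^tr^{(j)}(u)\,(1-A_f(u))\,\theta e^{-\theta(t-u)}\,du .$$

This identifies the intensity, with $r_f=\sum_jr^{(j)}$. Since $0\le r^{(j)}\le(1-1/R_f)^j$, we have $1\le r_f\le R_f$. Summing the recursion and differentiating gives (2), from which $|r_f'|\le\theta r_f$ follows. ∎

**Remark 1.** The same proof applies if the mark $\ell$ also records the phases of the session. An intensity determines the law of a marked point process, so the hub can be generated from (2) without simulating any waiting request. Note that $\nu_f$ does not appear in (2). The multiplier $r_f$ responds to congestion even if flow $f$ has not yet issued a request.

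### 5.2 Approximate Balance

For $o\in\mathcal S$, let $\mathcal S_o=\{q\in\mathbb Z_+^{\mathcal F}:q+o\in\mathcal S\}$. These are the states that fit alongside the sessions $o$. For a law $\pi$ on $\mathcal S_o$ and positive loads $x$, define the *imbalance*

$$\mathcal E(\pi;x,o)=\sum_f\ \sum_{q\ge0:\ q+e_f\in\mathcal S_o}\Big(\sqrt{x_f\,\pi(q)}-\sqrt{(q_f+1)\,\pi(q+e_f)}\Big)^2 .$$

It vanishes exactly when $\pi$ is the product-form law with loads $x$.

For now, suppose that a session of flow $f$ consists of $j\ge1$ exponential phases of rate $n$ with probability $g_{f,j}$, where $g_{f,\cdot}$ has finite support. Put $\bar g_{f,j}=\sum_{i\ge j}g_{f,i}$, and consider only those $j$ with $\bar g_{f,j}>0$. We assume that for some $h,\eta>0$ and all $f$,

$$m_f=\sum_j\bar g_{f,j}/n\ge\tfrac12,\qquad\sum_j\big(\bar g_{f,j}/n-g_{f,j}/h\big)_+\le\eta.\tag{3}$$

Appendix C passes from such laws to regular families.

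Fix a window $[a,a+T]$. Let $o(t)$ count, by flow, the sessions accepted by time $a$ that are still in progress at time $t$. Let $\pi_t$ be the conditional law of $q(t)-o(t)$ given $\mathcal H_a$, and put $x_f=\rho_fr_f(a)$.

**Theorem 2.** *Assume (3), $\theta T\le1$, and $R_f\le2R$ for all $f$. Then, almost surely,*

$$\frac1T\int_a^{a+T}\mathcal E(\pi_t;x,o(t))\,dt=O(R|\rho|)\Big(\frac1{hT}+\frac{(\theta T)^2}h+\eta\Big).\tag{4}$$

*Furthermore,*

$$\frac1T\int_a^{a+T}\mathrm E|o(t)|\,dt=O(R|\rho|)\Big(\frac1{hT}+\eta\Big).\tag{5}$$

*Proof.* Condition on $\mathcal H_a$, which fixes $x$ and the path $o(\cdot)$. Put $\lambda_f=\nu_fr_f(a)$. Then $|x|\le2R|\rho|$ and $|\lambda|\le2|x|$.

Let $y_{f,j}(t)$ count the sessions of flow $f$ accepted after $a$ that have $j$ phases left, and let $\mu_t$ be the law of $y(t)$. By Theorem 1, $\mu_t$ obeys forward equations with the following rates. Each current phase ends at rate $n$. In state $y$, if there is room, a session of type $(f,j)$ is added at rate $\beta\lambda_fg_{f,j}$. Here $\beta=\beta_f(t,y)$ is the conditional mean of $r_f(t)/r_f(a)$ given $y(t)=y$. Since this ratio lies in $[e^{-\theta T},e^{\theta T}]$, we have $|\beta-1|\le2\theta T$.

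Define

$$x_{f,j}=\frac{\lambda_f\bar g_{f,j}}n,\qquad\Phi(y)=\prod_{f,j}\frac{x_{f,j}^{y_{f,j}}}{y_{f,j}!},\qquad\varphi=\frac{\mu_t}\Phi,\qquad H(t)=\sum_y\mu_t(y)\log\varphi(y).$$

Then $\sum_jx_{f,j}=x_f$ and $H(a)=0$. Jensen's inequality gives $H\ge-\log\sum_y\Phi(y)\ge-|x|$.

The function $H$ is continuous. On each open interval where $o(t)$ is constant, every admissible state has positive probability, so $H$ is locally absolutely continuous there. For a state $z$ with room for flow $f$, write $\varphi_0=\varphi(z)$ and $\varphi_j=\varphi(z+e_{f,j})$. Since $n(z_{f,j}+1)\Phi(z+e_{f,j})=\lambda_f\bar g_{f,j}\Phi(z)$, summing over such pairs $(z,f)$ gives

$$H'=\sum_{z,f}\lambda_f\Phi(z)\sum_j\Big[\beta g_{f,j}\,\varphi_0\log\frac{\varphi_j}{\varphi_0}+\bar g_{f,j}\,\varphi_j\log\frac{\varphi_{j-1}}{\varphi_j}\Big]$$

for almost every $t$.

In the second term, use $\varphi_j\log(\varphi_{j-1}/\varphi_j)\le\varphi_{j-1}-\varphi_j$. In the first, use

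$$\begin{aligned}\beta\varphi_0\log\frac{\varphi_j}{\varphi_0}&\le2\beta\sqrt{\varphi_0}\,(\sqrt{\varphi_j}-\sqrt{\varphi_0})\\&\le\varphi_j-\varphi_0-\tfrac12(\sqrt{\varphi_j}-\sqrt{\varphi_0})^2+2(\beta-1)^2\varphi_0 .\end{aligned}$$

The linear differences cancel, because $\sum_j\bar g_{f,j}(\varphi_{j-1}-\varphi_j)=\sum_jg_{f,j}(\varphi_0-\varphi_j)$. Put

$$D_{f,j}=\sum_z\Phi(z)(\sqrt{\varphi_j}-\sqrt{\varphi_0})^2,$$

where $z$ ranges over states with room for $f$. Integrating and using $H\ge-|x|$ gives

$$\frac1T\int_a^{a+T}\sum_{f,j}\lambda_fg_{f,j}D_{f,j}\,dt\le\frac{2|x|}T+16(\theta T)^2|\lambda|.\tag{6}$$

We next forget the phases. We have

$$x_{f,j}D_{f,j}=\sum_z\Big(\sqrt{x_{f,j}\mu_t(z)}-\sqrt{(z_{f,j}+1)\mu_t(z+e_{f,j})}\Big)^2.\tag{7}$$

Summing the two quantities under the roots over $j$, and over all $z$ with flow counts $q$, gives $x_f\pi_t(q)$ and $(q_f+1)\pi_t(q+e_f)$. By Cauchy–Schwarz, $\mathcal E\le\sum_{f,j}x_{f,j}D_{f,j}$.

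Sessions of flow $f$ are accepted at rate at most $3\lambda_f$, and each spends mean time $\bar g_{f,j}/n$ with $j$ phases left. Hence $\mathrm E\,y_{f,j}\le3x_{f,j}$, and (7) gives $D_{f,j}\le4$. By (3),

$$\mathcal E\le h^{-1}\sum_{f,j}\lambda_fg_{f,j}D_{f,j}+4\eta|\lambda| .$$

Together with (6), this proves (4).

For (5), let $\zeta_j$ be the Erlang density with $j$ phases of rate $n$. The density of $G_f$ is $\sum_jg_{f,j}\zeta_j$, and $\bar G_f=\sum_j(\bar g_{f,j}/n)\zeta_j$. So (3) implies $\int_u^\infty\bar G_f\le\eta+\bar G_f(u)/h$. By Theorem 1,

$$\mathrm E\,o_f(a+u)\le2R\,\nu_f\int_u^\infty\bar G_f .$$

Average over $u\in[0,T]$ and sum over $f$. ∎

### 5.3 From Balance to Optimality

A product-form law favors states of high weight, where the weight of a flow is the logarithm of its load multiplier. The next theorem shows that this survives an imbalance proportional to the total load. It is the only step that uses the two-party structure.

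**Theorem 3.** *There is an absolute constant $b_0\ge1$ with the following property. Let $0<\varepsilon\le1/4$, $\Lambda\ge1$, $w\in[0,\Lambda]^{\mathcal F}$ and $x_f=\rho_fe^{w_f}$. For every $o\in\mathcal S$, every law $\pi$ on $\mathcal S_o$, and every $s\in\mathcal P$ with $s\le\rho$,*

$$\begin{aligned}w\cdot s-\mathrm E_\pi[w\cdot q]\le{}&O\big(\varepsilon\Lambda+\log(1/\varepsilon)\big)\big(|\rho|+\mathrm E_\pi|q|\big)\\&+3\Lambda|o|+(e^\Lambda/\varepsilon)^{b_0/\varepsilon}\,\mathcal E(\pi;x,o).\end{aligned}$$

The proof is in Appendix A. It compares $q$ with a random matching whose mean is close to $s$, and cuts their difference into short exchanges. An exchange with a large gain either leads to a much more likely state or witnesses a failure of balance. The first case is rare because probabilities sum to one, and the second is controlled by $\mathcal E$.

### 5.4 Uniform Near-Optimality

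We can now prove the main result.

**Theorem 4.** *Let $\mathcal G$ be a regular family and let $0<\delta<1$. There exist $R=R(\delta)>1$ and $\theta_0=\theta_0(\delta,\mathcal G)>0$ with the following property. Consider any EGS with two-party flows, any Poisson arrival rates, session length laws in $\mathcal G$, and any values $v\in[0,1]^{\mathcal F}$. Use back-off with $0<\theta\le\theta_0$ and $R_f=2R^{v_f}$, starting from the empty system. Then*

$$v\cdot\alpha(t)\ \ge\ \mathrm{OPT}(v)-\delta|\rho|\qquad\text{for all }t\ge R/\theta,$$

*and every request has mean wait at most $2R/\theta$.*

*One can take $R=\exp O(\delta^{-1}\log(2/\delta))$. If $\omega(h)=0$ for some $h\le1$, one can take $1/\theta_0=h^{-3/2}\exp O(\delta^{-2}\log(2/\delta))$.*

*Proof.* The bound on the wait follows from (1). Let $\varepsilon\le1/4$ be a sufficiently small absolute multiple of $\delta$, and set

$$R=\varepsilon^{-1/\varepsilon},\qquad\Lambda=\log(2R),\qquad\Gamma=(2R/\varepsilon)^{b_0/\varepsilon},\qquad\eta=\frac1{R\Gamma}.$$

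Choose $h\le1$ with $\omega(h)\le\eta/2$, and put $T=R\Gamma/h$ and $\theta_0=T^{-3/2}$. These choices have the stated sizes. They also give $\theta T\le1$, $\Lambda\le\Gamma$ and $\varepsilon\log R=\log(1/\varepsilon)\ge1$. The right sides of (4) and (5) become $O(|\rho|/\Gamma)$.

By Appendix C, it suffices to treat laws that satisfy (3). Let $s$ attain $\mathrm{OPT}(v)$, and put $w_f(u)=\log r_f(u)\in[0,\Lambda]$. Suppose first that $t$ is a multiple of $T$ and that $t\ge R/(2\theta)$. We bound the shortfall $s_f-\rho_fr_fA_f$ twice, with complementary weights.

*The weights $w_f$.* Divide $[0,t]$ into windows of length $T$. At each time $u$ in a window $[a,a+T]$, apply Theorem 3 to $\pi_u$ and $o(u)$, with weights $w(a)$. The time that new sessions spend in the window is at most their total length, so Theorem 1 gives

$$\int_a^{a+T}\mathrm E_{\pi_u}[q_f]\,du\le\rho_f\,\mathrm E\Big[\int_a^{a+T}r_fA_f\,du\ \Big|\ \mathcal H_a\Big].$$

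The expectations of the right sides sum over the windows to $t\alpha_f(t)\le t\rho_f$.

Now integrate the inequality of Theorem 3, take expectations, sum over the windows, and use (4) and (5). Replacing $w(a)$ by $w(u)$ changes the result by at most $2\theta T|\rho|t$. We obtain

$$\sum_f\mathrm E\int_0^tw_f\,(s_f-\rho_fr_fA_f)\,du\le O(\varepsilon\log R)\,|\rho|\,t.\tag{8}$$

*The weights $\log R_f-w_f$.* Put $\sigma_f=(R_f-r_f)/(R_f-1)$. Then (2) reads

$$r_f'=\theta(1-1/R_f)(\sigma_f-r_fA_f).$$

The function $\Psi_f(r)=\int_1^r\log(R_f/z)\,dz$ is at most $R_f$ on $[1,R_f]$. Since $2\le R_f\le 2R$, along every sample path we have

$$\int_0^t(\log R_f-w_f)(\sigma_f-r_fA_f)\,du=\frac{\Psi_f(r_f(t))}{\theta(1-1/R_f)}\le\frac{4R}\theta .$$

Also $s_f/\rho_f-\sigma_f\le1-\sigma_f\le r_f/R_f$, so

$$(\log R_f-w_f)(s_f/\rho_f-\sigma_f)\le\frac{r_f}{R_f}\log\frac{R_f}{r_f}\le1 .$$

Combining these two bounds gives

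$$\int_0^t(\log R_f-w_f)(s_f-\rho_fr_fA_f)\,du\le\rho_f\,(t+4R/\theta)\le9\rho_ft.\tag{9}$$

*Conclusion.* Sum the expectation of (9) over $f$ and add (8). The random weights cancel, leaving

$$\sum_f(\log R_f)\big(s_f-\alpha_f(t)\big)\le O(\varepsilon\log R)\,|\rho| .$$

Since $\log R_f=\log2+v_f\log R$ and $\alpha(t)\le\rho$, it follows that $v\cdot(s-\alpha(t))\le O(\varepsilon)|\rho|$.

For general $t\ge R/\theta$, apply this at $t'=T\lfloor t/T\rfloor\ge(1-1/R)t$. As $\alpha(t)\ge(t'/t)\alpha(t')$, the extra error is at most $|\rho|/R\le\varepsilon|\rho|$. ∎

**Remark 2.** The guarantee is insensitive within $\mathcal G$. The benchmark depends on the session length laws only through their means. Their shapes enter only through the bound $\theta_0$ on the back-off rate.

**Corollary 1.** *For every regular family $\mathcal G$ and every $\delta>0$, there are a back-off rate, a persistence common to all flows, and a time $t_0$ with the following property. In every two-party EGS with laws in $\mathcal G$ and $\rho\in\mathcal P$,*

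$$\sum_f\mathrm EN_f(t)\ge(1-\delta)\,|\nu|\,t\qquad\text{for all }t\ge t_0 .$$

*Proof.* Fix $h$ with $\omega(h)<\infty$. All means are at most $\bar m=\omega(h)+1/h$. Apply Theorem 4 with $v_f=1$ and accuracy $\delta/\bar m$, assuming as we may that $\delta<1$. Here $\mathrm{OPT}(v)=|\rho|$. As $m_f\ge1$,

$$\sum_f\big(\nu_f-\mathrm EN_f(t)/t\big)\le\sum_f\big(\rho_f-\alpha_f(t)\big)\le\delta|\rho|/\bar m\le\delta|\nu| .\qquad∎$$

Back-off can also share an overloaded hub according to prescribed utilities, with no feedback other than blocking.

**Corollary 2.** *In the setting of Theorem 4, let $U_f:[0,1]\to\mathbb R$ be nondecreasing, concave and $1$-Lipschitz, and let $J=\lceil1/\delta\rceil$. Suppose each new request of flow $f$ draws $j$ uniformly from $\{1,\dots,J\}$ and uses persistence $2R^{v_{f,j}}$, where*

$$v_{f,j}=J\big[U_f(j/J)-U_f((j-1)/J)\big].$$

*Then for all $t\ge R/\theta$,*

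$$\sum_f\rho_fU_f\Big(\frac{\alpha_f(t)}{\rho_f}\Big)\ \ge\ \max_{s\in\mathcal P,\ s\le\rho}\ \sum_f\rho_fU_f\Big(\frac{s_f}{\rho_f}\Big)-2\delta|\rho| .$$

*Proof.* We may assume $U_f(0)=0$. Treat each pair $(f,j)$ as a flow of load $\rho_f/J$. A nonnegative vector $(s_{f,j})$ lies in the new capacity region exactly when its sums $s_f=\sum_js_{f,j}$ form a point of $\mathcal P$.

Let $\tilde U_f$ interpolate $U_f$ linearly between multiples of $1/J$, so that $U_f-\delta\le\tilde U_f\le U_f$. If $s_{f,j}\le\rho_f/J$ for all $j$, concavity gives $\sum_jv_{f,j}s_{f,j}\le\rho_f\tilde U_f(s_f/\rho_f)$. Equality holds when the smallest indices $j$ are filled first. Now apply Theorem 4. ∎

## 6 Multipartite Requests

Suppose now that a flow may involve three nodes and needs one communication qubit at each. Theorems 1 and 2 remain true with the same proofs. Theorem 4 and Corollary 1 do not, as a standard locality argument shows.

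**Theorem 5.** *Fix any back-off rate, any common persistence $R'$, and any $t\ge50$. There is an EGS with three-party flows, one communication qubit per node, exponential session lengths of mean $1$, and $\rho\in\mathcal P$, for which $|\alpha(t)|<0.95\,|\rho|$.*

*Proof.* Given a cubic graph, create a node for each edge and a flow for each vertex. Each flow involves the three edges at its vertex. Put $C=|\mathcal F|$ and $\nu_f=1/2$. The admissible states are then the independent sets of the graph.

Whether a submission is accepted depends only on earlier submissions of the same or adjacent flows. Deleting all flows at distance more than $d$ from $f$ can therefore change $N_f(t)$ only if some self-avoiding path $f=f_0,\dots,f_d$ carries potential submission times $t\ge u_0>\dots>u_d$. The potential submission times of different flows are independent and have mean density at most $R'/2$. So this event has probability at most

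$$3^d(R't/2)^{d+1}/(d+1)!,$$

which tends to zero as $d\to\infty$.

When the girth exceeds $2d+1$, all balls of radius $d$ are isomorphic. Also, $N_f(t)$ is bounded by a Poisson variable of mean $t/2$. Hence, as the girth grows, $\mathrm EN_f(t)$ tends to a limit $N_\infty$, uniformly over cubic graphs and their vertices.

Bollobás [23] proved that there are cubic graphs of arbitrarily large girth in which every independent set contains less than a fraction $6/13$ of the vertices. On these graphs,

$$\sum_f\mathrm EN_f(t)=\mathrm E|q(t)|+\int_0^t\mathrm E|q(u)|\,du\le\tfrac6{13}(1+t)|\mathcal F| .$$

Thus $N_\infty\le\frac6{13}(1+t)$.

The bipartite double covers of these graphs are also cubic and of large girth. On them $\rho\in\mathcal P$, since $\rho$ is the average of the indicator vectors of the two sides. However, $|\alpha(t)|/|\rho|$ tends to

$$2N_\infty/t\le\tfrac{12}{13}\cdot\tfrac{51}{50}<0.95 .\qquad∎$$

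Theorem 5 rules out a guarantee with a uniform warm-up time. It does not determine the long-run throughput of a fixed multipartite hub.

## 7 Conclusion and Future Work

For two-party Poisson traffic with regular session lengths, an EGS needs no scheduler to come arbitrarily close to its optimal throughput. Slow, independent retrials supply the load control, and they do so on a time scale that does not depend on the hub or its arrival rates.

Several questions remain. Our parameters are far too conservative for dimensioning, and we do not know whether polynomial dependence on $1/\delta$ suffices. We bound the total loss, and have not proved a uniform bound for each flow. We have also not treated constant session lengths or requests that never give up. The representation in Theorem 1 uses neither regularity nor the matching structure, so it is available for networks of several hubs as well.

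## Appendix A. Proof of Theorem 3

The *qubit graph* has one vertex for each communication qubit. For a flow $f$ between nodes $k$ and $k'$, it has an edge labelled $f$ between every qubit of $k$ and every qubit of $k'$. Give such an edge $e$ weight $w_f$ and mass $z_e=s_f/(c_kc_{k'})$. The following lemma is proved in Appendix B.

**Lemma 1.** *There is a random matching $M^*$ of the qubit graph with $|M^*|\le C$ such that, for every edge $e$ and all distinct edges $e_1,\dots,e_j$,*

$$(1-15\varepsilon)z_e\le\mathrm P(e\in M^*)\le z_e,\qquad\mathrm P(e_1,\dots,e_j\in M^*)\le\prod_{i=1}^j\varepsilon^{-3}z_{e_i}.$$

### A.1 Short moves

Sample $q\sim\pi$ and $M^*$ independently. Place the sessions of $q$ and $o$ on distinct qubits by a fixed rule that ignores $M^*$. Let $M$ be the matching formed by the sessions of $q$.

Call node $k$ *hot* if $\sum_{f\ni k}\rho_f>c_k/\varepsilon$. The hot nodes have at most $2\varepsilon|\rho|$ qubits in total. Put $L=\lceil1/\varepsilon\rceil$, and trim $M^*$ in three stages.

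1. Delete the edges that meet a hot node or a qubit used by $o$.
2. Delete at most $|o|$ further edges, so that at most $C-|o|$ remain.
3. The union of the remaining edges with $M$ consists of alternating paths and cycles, where a common edge counts as a cycle of length two. In each component with $j>L$ edges of $M^*$, delete $\lceil j/(L+1)\rceil\le2\varepsilon j$ of them, so that each resulting piece has at most $L$.

Call the result $M^\circ$. By Lemma 1 and $s\le\rho$, its weight satisfies

$$\mathrm E\,w(M^\circ)\ge w\cdot s-19\varepsilon\Lambda|\rho|-3\Lambda|o| .$$

The *surplus* of a component of $M\cup M^\circ$ is its number of $M^\circ$-edges minus its number of $M$-edges. It is $-1$, $0$ or $1$. Put $W=|\rho|+C-|o|$, and group the components into *moves* as follows.

If $|q|<C-|o|$, each component is a move. If $|q|=C-|o|$, there are at least as many components of surplus $-1$ as of surplus $1$. In this case:

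- If at most $\varepsilon W/L$ components have surplus $1$, discard them. Their $M^\circ$-edges weigh at most $\varepsilon\Lambda W=\varepsilon\Lambda(|\rho|+|q|)$ in total.
- Otherwise give them distinct partners of surplus $-1$, uniformly at random, and let each pair be one move. Two given components are paired with probability at most $L/(\varepsilon W)$.

Each component that is neither discarded nor paired is a move by itself.

Applying any one move to $q$, by replacing its $M$-edges with its $M^\circ$-edges, gives a state of $\mathcal S_o$. The *gain* of the move is the resulting change in weight. We have

$$w\cdot s-\mathrm E[w\cdot q]\le\mathrm E\sum_{\text{moves}}\text{gain}+20\varepsilon\Lambda(|\rho|+\mathrm E|q|)+3\Lambda|o|.\tag{10}$$

Moves with no $M^\circ$-edge have nonpositive gain, and we omit them from now on.

### A.2 Counting moves

Traverse each component of a move, choosing its direction, and its starting point if it is a cycle. Record the nodes and flows met as a walk $k_0,f_1,k_1,f_2,\dots$. Mark a step $+$ if it comes from $M^\circ$ and $-$ if it comes from $M$.

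The *pattern* $\gamma$ of the move is this signed walk, or the ordered pair of walks for a paired move. Its total number of steps is $d\le4L+2$. The node positions other than the two ends of a walk are *internal*. Internal nodes are never hot, and all sums below are restricted to patterns with this property.

Let $\gamma^+,\gamma^-\in\mathbb Z_+^{\mathcal F}$ count the steps of each sign. The gain is $\Delta(\gamma)=w\cdot(\gamma^+-\gamma^-)$. Let $b(\gamma)$ be the product of $1/c_k$ over the internal positions, multiplied by $L/(\varepsilon W)$ if $\gamma$ is a pair. For $\beta\in\mathbb Z_+^{\mathcal F}$, write

$$x^\beta=\prod_fx_f^{\beta_f},\qquad(q)_\beta=\prod_fq_f(q_f-1)\cdots(q_f-\beta_f+1).$$

Let $\kappa(q,\gamma)$ be the expected number of moves with pattern $\gamma$, given $q$. Then

$$\kappa(q,\gamma)\le\varepsilon^{-3d}\,(q)_{\gamma^-}\,\rho^{\gamma^+}\,b(\gamma).\tag{11}$$

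Indeed, the $M$-edges can be chosen in at most $(q)_{\gamma^-}$ ways. They determine the qubit at every internal position. Where a $+$ step meets the end of a walk at node $k$, there are at most $c_k$ choices of qubit. By Lemma 1, the chosen $+$ edges all lie in $M^*$ with probability at most the product of their factors $\varepsilon^{-3}\rho_f/(c_kc_{k'})$. Each internal position meets exactly one $+$ step, so one factor $1/c_k$ survives for each. Including the pairing probability gives (11).

The *shape* of a pattern specifies the lengths of its walks and the signs of its steps. There are at most $4d$ shapes with $d$ steps. Fix a shape, a step $i$, a flow $f$ and a state $X\in\mathcal S_o$. For each step $j\ne i$, fix a vector $u^{j}\in\{X,\rho\}$. Summing over patterns of this shape, we have

$$\sum_{\gamma:\ f_i=f}b(\gamma)\prod_{j\ne i}u^j_{f_j}\le8\,\varepsilon^{-d-2}.\tag{12}$$

To see this, orient step $i$ in one of two ways and extend its walk outwards. Each further step is attached at an internal node $k$ and contributes at most $\sum_{f'\ni k}u^j_{f'}/c_k\le1/\varepsilon$. If there is a second walk, its first step and the pairing factor together contribute at most $2|u^j|L/(\varepsilon W)\le2L/\varepsilon\le4\varepsilon^{-2}$. That walk is then extended in the same way.

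### A.3 Bounding the gain

In this appendix, put $\Phi(q)=\prod_fx_f^{q_f}/q_f!$, $\varphi=\pi/\Phi$ and $B=\varepsilon^{-10}$. Since $\varepsilon\le1/4$, we have $128d\,\varepsilon^{-4d-2}\le B^d$ for all $d\ge1$.

For a pair $(q,\gamma)$ with $\kappa(q,\gamma)>0$, let $q'=q-\gamma^-+\gamma^+\in\mathcal S_o$. Then

$$\Phi(q)(q)_{\gamma^-}=\Phi(q-\gamma^-)\,x^{\gamma^-},\qquad\Phi(q')(q')_{\gamma^+}=\Phi(q-\gamma^-)\,x^{\gamma^+}.\tag{13}$$

The expected total gain is $\sum_{q,\gamma}\pi(q)\kappa(q,\gamma)\Delta(\gamma)$. We split this sum into two parts.

*Pairs with $\varphi(q')\ge\varphi(q)/4$.* By (11), (13) and $x_f=\rho_fe^{w_f}$,

$$\pi(q)\kappa(q,\gamma)e^{\Delta(\gamma)}\le4\varepsilon^{-3d}\,\pi(q')\,(q')_{\gamma^+}\,\rho^{\gamma^-}b(\gamma).$$

The pair $(q',\gamma)$ determines $q$. For each shape, apply (12) at one of its $+$ steps with $X=q'$, bounding falling factorials by powers. Summing over the flow at that step gives a factor $|q'|$. Thus, over the pairs in this part with $d$ steps,

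$$\sum\pi(q)\kappa(q,\gamma)e^{\Delta(\gamma)}\le B^d\,\mathrm E|q| .$$

Now use $\Delta\le d\log(2B)+(2B)^{-d}e^\Delta$. The moves have at most $|M|+|M^*|$ steps in total, so this part contributes at most

$$\log(2B)\,(\mathrm E|q|+|\rho|)+\mathrm E|q|.\tag{14}$$

*Pairs with $\varphi(q')<\varphi(q)/4$.* Pass from $q$ to $q'$ by removing the $-$ steps in order and then adding the $+$ steps in order. Every intermediate state lies below $q$ or below $q'$, and hence in $\mathcal S_o$. Step $i$ connects two states $X^i$ and $X^i+e_{f_i}$, where

$$X^i=q-\gamma^-+\sum_{j\in J_i}e_{f_j}.$$

The set $J_i$ does not contain $i$, and it depends only on $i$ and the shape.

Write $\nabla_f(X)=\sqrt{\varphi(X+e_f)}-\sqrt{\varphi(X)}$, so that

$$\mathcal E(\pi;x,o)=\sum_{X,f:\ X+e_f\in\mathcal S_o}\Phi(X)\,x_f\,\nabla_f(X)^2 .$$

By Cauchy–Schwarz,

$$\varphi(q)\le4\big(\sqrt{\varphi(q)}-\sqrt{\varphi(q')}\big)^2\le4d\sum_{i=1}^d\nabla_{f_i}(X^i)^2 .$$

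For each $i$, (11), (13) and $\rho\le x\le e^\Lambda\rho$ give

$$\begin{aligned}\Phi(q)\kappa(q,\gamma)&\le\varepsilon^{-3d}\,b(\gamma)\,\Phi(q-\gamma^-)\prod_{j=1}^dx_{f_j}\\&\le(\varepsilon^{-3}e^\Lambda)^d\,\Phi(X^i)\,x_{f_i}\,b(\gamma)\prod_{j\in J_i}X^i_{f_j}\prod_{j\notin J_i\cup\{i\}}\rho_{f_j}.\end{aligned}$$

For fixed $i$, the pair $(X^i,\gamma)$ determines $q$. Multiply the last two displays, and apply (12) with the shape, $i$, $X^i$ and $f_i$ fixed. Over the pairs in this part with $d$ steps, we get

$$\sum\pi(q)\kappa(q,\gamma)\le d^2(Be^\Lambda)^d\,\mathcal E(\pi;x,o).$$

Each gain is at most $d\Lambda$, and $d\le10/\varepsilon$. So this part contributes at most $(e^\Lambda/\varepsilon)^{b_0/\varepsilon}\mathcal E(\pi;x,o)$ for an absolute constant $b_0$. Together with (10) and (14), this proves Theorem 3. ∎

## Appendix B. Proof of Lemma 1

Edmonds' theorem [22] states that a nonnegative vector on the edges of a graph is a mixture of matchings if and only if two conditions hold. Its mass at each vertex is at most $1$, and its mass inside each set of $2i+1$ vertices is at most $i$.

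If such a vector has total mass at most the integer $C$, the matchings can be taken to have size at most $C$. Indeed, choose a mixture that minimizes the mean squared size. If two of its matchings differed in size by at least two, we could exchange their edges along a path of their union on which the larger has one extra edge. This would reduce the mean squared size. So the sizes take at most two consecutive values, and none exceeds $C$.

We may merge parallel edges of the qubit graph and add their masses. Afterwards we label each chosen edge independently, in proportion to the original masses. This preserves both conclusions of the lemma.

Since $s\in\mathcal P$, the vector $z$ is a mixture of matchings of size at most $C$. To see this, draw a state with mean $s$ and, independently at each node, assign its sessions to distinct qubits uniformly at random.

Put $\tau=\varepsilon^3$, and define independent variables $Y_e$ with mean $z_e$. If $z_e\ge\tau$, let $Y_e=z_e$. Otherwise let $Y_e=\tau$ with probability $z_e/\tau$, and $Y_e=0$ with the remaining probability. In both cases,

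$$Y_e\le z_e+\tau,\qquad\operatorname{Var}Y_e\le\tau z_e,\qquad\mathrm P(Y_e>0)\le z_e/\tau .$$

Let $Y'_e=0$ if $|Y|>(1+\varepsilon)C$ or if either end of $e$ has $Y$-mass above $1+\varepsilon$. Otherwise let $Y'_e=Y_e$.

Given $Y_e$, a violation at one end of $e$ requires the other edges there to exceed their mean mass by at least $\varepsilon-\tau\ge\varepsilon/2$. By Chebyshev's inequality, this has probability at most $4\tau/\varepsilon^2=4\varepsilon$. Similarly, a violation of the total has conditional probability at most $\tau C/(\varepsilon C/2)^2\le4\varepsilon$. Hence

$$(1-12\varepsilon)z_e\le\mathrm EY'_e\le z_e .$$

Now consider a set of $2i+1$ qubits with $i\ge1$.

- If $i\ge1/\varepsilon$, its internal $Y'$-mass is at most $(1+\varepsilon)(i+\frac12)\le(1+3\varepsilon)i$.
- If $i<1/\varepsilon$, it contains at most $i(2i+1)$ edges and has internal $z$-mass at most $i$. Its internal $Y'$-mass is then at most $i+\tau i(2i+1)\le(1+3\varepsilon)i$.

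So $Y'/(1+3\varepsilon)$ is a mixture of matchings of size at most $C$. Given $Y$, draw $M^*$ from this mixture. The bounds on $\mathrm P(e\in M^*)$ follow from those on $\mathrm EY'_e$. Finally, $M^*$ uses only edges with $Y_e>0$, and these events are independent. This gives the product bound. ∎

## Appendix C. Passage to Regular Session Lengths

Fix the EGS, the arrival rates, the time $t$, and the parameters chosen in the proof of Theorem 4. We show that the conclusion for laws satisfying (3) implies the conclusion for laws in $\mathcal G$.

Replace each session length $\ell$ by a sum $\ell_n$ of $\min(\lceil n\ell\rceil,n^2)$ independent exponential phases of rate $n$. By the strong law of large numbers, these can be coupled so that $\ell_n\to\ell$ almost surely. Their means converge to $m_f\ge1$.

Let $I_j=((j-1)/n,j/n]$, and let $g_f$ be the density of the absolutely continuous part of $G_f$. For $j\le n^2$,

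$$\frac{\bar g_{f,j}}n=\frac{\bar G_f((j-1)/n)}n\le\int_{I_j}\bar G_f+\frac{G_f(I_j)}n,\qquad g_{f,j}\ge\int_{I_j}g_f .$$

It follows that

$$\sum_j(\bar g_{f,j}/n-g_{f,j}/h)_+\le\omega(h)+1/n .$$

So (3) holds for all large $n$, with $h$ and $\eta$ independent of $n$.

Almost surely there are finitely many potential submissions in $[0,t]$, and none coincides with a potential submission or potential session end of another request. For all large $n$, every acceptance decision in $[0,t]$ is therefore the same for the lengths $\ell_n$ as for the lengths $\ell$. Since $N_f(t)$ is bounded by the number of arrivals, the accepted loads converge.

Finally, $\mathrm{OPT}(v)$ is continuous in $\rho$, because $\mathcal P$ is closed under decreasing coordinates towards zero. The inequality of Theorem 4 therefore passes to the limit. ∎
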